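# The price of the working correlation in leave-subject-out cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-subject-out cross-validation (CV) score is known to approximate the squared error loss at each fixed penalty parameter, under conditions that restrict the working correlation matrix. We determine what the working correlation costs when the score is actually minimized. For Gaussian errors and one penalty parameter, we prove a dimension-free oracle inequality whose remainder, apart from a leverage term, is $\omega\log(1+\kappa)/\log(1+\omega/\sigma^2)$. Here $\kappa$ is the condition number of the working matrix $W$, $\sigma^2$ is the largest eigenvalue of the true covariance $\Sigma$, and $\omega=\|W^{-1/2}\Sigma W^{1/2}\|$. A matching lower bound holds over the whole range of these quantities. The price is thus logarithmic in $\kappa$ when $W$ commutes with $\Sigma$, and of order $\sqrt\kappa$ in the worst case. In particular, CV with the true correlation can be worse by an unbounded factor than CV with working independence. Multiple penalty parameters are also covered.

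## 1. Introduction

Penalized regression for longitudinal data involves two choices. One is a working correlation matrix [Liang and Zeger (1986)], which is allowed to be wrong. The other is a vector of penalty parameters, commonly selected by the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991). This paper studies how the first choice affects the success of the second.

Consider $n$ independent subjects with responses $y_i=\mu_i+\varepsilon_i\in\mathbb R^{n_i}$ and $\operatorname{cov}(\varepsilon_i)=\Sigma_i$. A basis expansion provides design matrices $X_i$ with $p$ columns, and $\hat\beta$ minimizes

$$
\sum_{i=1}^n(y_i-X_i\beta)^TW_i^{-1}(y_i-X_i\beta)+\sum_{k=1}^m\lambda_k\beta^TS_k\beta. \tag{1}
$$

The $W_i$ and $\Sigma_i$ are positive definite, the $S_k$ are positive semi-definite, and the means are arbitrary. We condition on the covariates throughout. Let $Y,\mu,\varepsilon,X$ be the stacked quantities and $W,\Sigma$ the block diagonal matrices. Scores and losses are written as totals, without a factor $1/n$, and $\|\cdot\|$ is the Euclidean or operator norm.

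Xu and Huang (2012) showed that, for a nonrandom $\lambda$, the LsoCV score is asymptotically equivalent to the unweighted squared error loss, up to a term free of $\lambda$. Besides moment and leverage conditions, their Condition 3 requires the risk to dominate

$$
\xi=\lambda_{\max}(\Sigma W^{-1})\lambda_{\max}(W).
$$

They accordingly advised against nearly singular working matrices. This leads to the following question: how large must the risk be, for given $W$ and $\Sigma$, before the *minimizer* of the score can be trusted?

The answer involves

$$
\sigma^2=\lambda_{\max}(\Sigma),\qquad \kappa=\frac{\lambda_{\max}(W)}{\lambda_{\min}(W)},\qquad \omega=\|W^{-1/2}\Sigma W^{1/2}\|.
$$

We show that, with one penalty parameter and negligible leverages, the threshold is

$$
\Pi=\frac{\omega\log(1+\kappa)}{\log(1+\omega/\sigma^2)}. \tag{2}
$$

LsoCV is asymptotically optimal when the smallest risk dominates $\Pi$, and no function of $(\sigma^2,\kappa,\omega)$ of smaller order has this property. The condition based on $\xi$ turns out to be neither necessary nor sufficient for optimality of the minimizer.

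For independent data, Li (1986) proved the optimality of $C_L$ and generalized cross-validation. Gu and Ma (2005) and Han and Gu (2008) treated dependent data under a model for the correlation. Kneip (1994) obtained a dimension-free oracle inequality for ordered linear smoothers, and Bellec and Yang (2020) reduced its remainder to order $\sigma^2$ by aggregation. The last two results need symmetric smoothers, whereas the hat matrix of (1) is generally not symmetric and can have norm of order $\sqrt\kappa$.

Two papers on nonsymmetric smoothers are closest to ours. Both concern $C_p$ selection among $M$ estimators in Gaussian white noise of known variance. If the operator norms are at most $\phi$, the remainder of Bellec (2018, Proposition 3.1) is of order $\phi^2\sigma^2\log M$. Cauchois, Ali and Duchi (2021) reduced $\phi^2$ to $\phi$, up to a logarithm. These bounds can grow as a power of $\kappa$, while (2) is of order $\sigma^2\log(1+\kappa)$ in white noise. Our bound also allows an unknown $\Sigma$ and a continuum of penalty parameters.

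Section 2 gives the upper bounds and Section 3 the lower bound. Proofs are in the Appendix.

## 2. Leave-subject-out cross validation with a general working correlation

The hat matrix of (1) is

$$
A=X\Big(X^TW^{-1}X+\sum_k\lambda_kS_k\Big)^{-1}X^TW^{-1}.
$$

Let $A_{ii}$ be its diagonal blocks and $A_d=\operatorname{diag}(A_{11},\dots,A_{nn})$. The matrix $\tilde A=W^{-1/2}AW^{1/2}$ is symmetric, satisfies $0\preceq\tilde A\preceq I$, and decreases in each $\lambda_k$. The same holds for its block diagonal part $\tilde A_d$. With $\hat\beta^{[-i]}$ computed without subject $i$, put

$$
\operatorname{LsoCV}(\lambda)=\sum_{i=1}^n\|y_i-X_i\hat\beta^{[-i]}\|^2.
$$

Let $\hat\lambda$ be any measurable minimizer over a compact set $\Lambda\subset[0,\infty)^m$.

### 2.1. Heuristic explanation

When leverages are small, the score behaves like $\|Y-AY\|^2+2\operatorname{tr}(A\Sigma)$. The second term is meant to charge for complexity, but it can be negative. For example, if

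$$
X_i=\begin{pmatrix}-\alpha\\1\end{pmatrix},\qquad
W_i=\begin{pmatrix}2\alpha^2&-\alpha\\-\alpha&1\end{pmatrix},\qquad
\Sigma_i=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},
$$

then $\operatorname{tr}(A\Sigma)=1-\alpha/2$ at $\lambda=0$. At a fixed $\lambda$ this reward is harmless, because the fit also contains noise of squared size $\alpha^2$. A search over $\lambda$, however, may find a fit in which the noise happens to cancel and the reward remains.

The matrix $A\Sigma$ is similar to $\tilde AW^{-1/2}\Sigma W^{1/2}$, so each direction offers a reward of order at most $\omega$. Cancelling the noise in $k$ directions takes about $(1+\omega/\sigma^2)^k$ trials. The number of trials available along the path of fits is a power of $\kappa$. Solving for $k$ and multiplying by $\omega$ suggests (2).

### 2.2. Loss functions

Define the loss, the risk and the oracle risk by

$$
L(\lambda)=\|AY-\mu\|^2,\qquad R(\lambda)=EL(\lambda),\qquad R^*=\min_{\Lambda}R(\lambda).
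$$

Let $BY$ be the vector of leave-out predictions $X_i\hat\beta^{[-i]}$. If $y_i$ is replaced by its leave-out prediction, the minimizer of (1) becomes $\hat\beta^{[-i]}$. This gives the identity behind the shortcut formula of Xu and Huang (2012, Lemma 3.1),

$$
B=(I-A_d)^{-1}(A-A_d).
$$

Put $\Delta_\lambda=BY-\mu$, $L_-(\lambda)=\|\Delta_\lambda\|^2$ and $R_-(\lambda)=EL_-(\lambda)$. Then

$$
\operatorname{LsoCV}(\lambda)-\|\varepsilon\|^2-L_-(\lambda)=-2\varepsilon^T\Delta_\lambda, \tag{3}
$$

$$
AY-\mu=(I-A_d)\Delta_\lambda+A_d\varepsilon. \tag{4}
$$

### 2.3. Regularity conditions

*Condition 1.* The errors are Gaussian: $\varepsilon\sim N(0,\Sigma)$.

*Condition 2.* For every $\lambda\in\Lambda$, the inverse defining $A$ exists, and all eigenvalues of all $A_{ii}$ are at most $1/2$.

Condition 1 is stronger than the fourth moment condition of Xu and Huang (2012), and our proof relies on it. Condition 2 ensures that the leave-out fits exist. No bound is placed on the cluster sizes or on $\kappa$.

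To pass from $L_-$ to $L$ we use two measures of the influence of a subject on its own fit:

$$
h=\sup_\Lambda\max_i\|A_{ii}\|,\qquad v=E\sup_\Lambda\|A_d\varepsilon\|^2.
$$

If $\Lambda$ has a coordinatewise smallest point $\lambda^0$, then $\tilde A_{ii}^2\preceq\operatorname{tr}\{A_{ii}(\lambda^0)\}\tilde A_{ii}(\lambda^0)$ on $\Lambda$. Hence

$$
h\le\sqrt\kappa\max_i\operatorname{tr}A_{ii}(\lambda^0),\qquad
v\le\xi\sum_i\{\operatorname{tr}A_{ii}(\lambda^0)\}^2. \tag{5}
$$

Thus $h\to0$ and $v=o(R^*)$ are uniform counterparts of Conditions 5 and 4 of Xu and Huang (2012). If the matrices $X_i,W_i,\Sigma_i$ are common to all subjects and held fixed, both $h$ and $v$ are $O(1/n)$. In contrast, $\Pi$ does not decrease with $n$.

Since $W^{-1/2}\Sigma W^{1/2}$ is similar to $\Sigma$, and $\omega^2=\|W^{1/2}\Sigma W^{-1}\Sigma W^{1/2}\|$, we have

$$
\sigma^2\le\omega\le\sqrt{\sigma^2\xi}\le\sigma^2\sqrt\kappa. \tag{6}
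$$

The first inequality is an equality if each $W_i$ commutes with $\Sigma_i$. Therefore $\Pi=\sigma^2$ under working independence, $\Pi=\sigma^2\log_2(1+\kappa)$ in the commuting case, and $\Pi=O(\sigma^2\sqrt\kappa)$ always.

### 2.4. Two examples

*Long series.* Let $n_i=q$. Take $W_i$ compound symmetric with a fixed positive correlation, and $\Sigma_i$ a fixed stationary AR(1) correlation. Then $\kappa\asymp\xi\asymp q$. With $u=q^{-1/2}\mathbf 1$, the spectral decomposition of $W_i$ gives

$$
\omega\le\sigma^2+2\sqrt\kappa\,\|(I-uu^T)\Sigma_iu\|.
$$

The row sums of $\Sigma_i$ differ from a constant by amounts that decay geometrically from the two ends. The last norm is therefore $O(q^{-1/2})$, so $\omega\asymp1$ and $\Pi\asymp\log q$. For a common design with $qp^2=O(n)$, (5) gives $h\to0$ and $v=O(1)$.

*Close visits.* Let each subject be seen at two independent uniform times in $[0,1]$. Take the working correlation at lag $t$ to be $\gamma(t)=a+(1-a)e^{-bt}$, with $0<a<1$ and $b>0$, as in the data analysis of Xu and Huang (2012). Suppose that it omits a measurement error, so that $\Sigma_i=W_i+\sigma_0^2I$.

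The smallest lag is of order $1/n$. Hence $\kappa$ and $\xi$ are of order $n$ in probability, and no consistent estimator has a total risk that dominates $\xi$. But $W_i$ commutes with $\Sigma_i$, so $\Pi=O_p(\log n)$.

Now use $p\le n^{1/4}$ cubic B-splines with equally spaced knots. They have Lipschitz constant $O(p)$ and $1-\gamma(t)\asymp t$, so $\|W_i^{-1}X_i\|=O(p)$. The standard bound for B-spline Gram matrices gives $\|(X^TW^{-1}X)^{-1}\|=O_p(p/n)$. It follows that $h=O_p(p^2/n)$ and $v\le h^2\operatorname{tr}\Sigma=O_p(1)$.

### 2.5. Optimality of leave-subject-out CV

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 2.1.** *Under Conditions 1 and 2, for every $0<\delta\le1$,*

$$
E\sup_{\lambda\in\Lambda}\Big\{\big|\operatorname{LsoCV}(\lambda)-\|\varepsilon\|^2-L_-(\lambda)\big|-\delta L_-(\lambda)\Big\}_+
\le\frac{Cm\,\omega\log(2m\kappa\Gamma/\delta)}{\log(1+\delta\omega/\sigma^2)},
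$$

*where $\Gamma=p$. If $m=1$, the bound also holds with $\Gamma=1+v/\sigma^2$.*

The score is compared directly with a random loss. This matters because, when $\|A\|$ is large, the loss need not be close to the risk.

Set $\Pi_1=\Pi$ and, for $m\ge2$,

$$
\Pi_m=\frac{m\,\omega\log(2mp\kappa)}{\log(1+\omega/\sigma^2)}.
$$

**Theorem 2.2.** *Under Conditions 1 and 2, if $0<\delta\le1$ and $h\le\delta/20$, then*

$$
EL(\hat\lambda)\le(1+\delta)\,E\min_\Lambda L(\lambda)+\frac C\delta\{\Pi_m\log(2/\delta)+v\}.
$$

*Consequently, along any sequence of models with $h\to0$ and $\Pi_m+v=o(R^*)$,*

$$
E\{L(\hat\lambda)-\min_\Lambda L(\lambda)\}=o(R^*).
$$

For $m=1$, the dimensions and the set $\Lambda$ affect the remainder only through $\Pi$ and $v$. In the examples of Section 2.4, the requirements $R^*\gg q$ and $R^*\gg n$ are replaced by $R^*\gg\log q$ and $R^*\gg\log n$.

**Remark 1.** The term $\|\varepsilon\|^2$ does not depend on $W$. The proof of Theorem 2.2 therefore also covers joint selection of $\lambda$ and of $W$ from a finite list, with the remainders added over the list.

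## 3. Sharpness of the threshold

The ratio $\Pi/\sigma^2$ increases with $\kappa$ and with $\omega/\sigma^2$. By (6), the latter lies in $[1,\sqrt\kappa]$. The next result covers this entire range.

**Theorem 3.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\bar\kappa\ge\kappa_0$, $1\le w\le\sqrt{\bar\kappa}$ and $r\ge0$. There is a sequence of Gaussian models, indexed by $n$, with $m=1$ and $\Lambda=[0,1]$, such that:*

*(i) $X_i,W_i,\Sigma_i$ depend on neither $i$ nor $n$, and $W_i,\Sigma_i$ are correlation matrices, which are equal if $w=1$;*

*(ii) $\kappa\le\bar\kappa$, $p\le\bar\kappa$, $\omega\le w\sigma^2$, and $h,v=O(1/n)$;*

*(iii) for all large $n$, $r\sigma^2\le R^*\le(r+2)\sigma^2$, and the inequality*

$$
L(\hat\lambda)\ge R^*+c\,\sigma^2\,\frac{w\log(1+\bar\kappa)}{\log(1+w)}
$$

*holds both in expectation and with probability at least $3/4$.*

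Since $r$ is arbitrary, the assumption $\Pi=o(R^*)$ cannot be weakened to $\Pi=O(R^*)$, however many subjects there are. Taking $w=\sqrt{\bar\kappa}$ shows that the worst price at a given condition number is of exact order $\sigma^2\sqrt\kappa$. Taking $w=1$ shows that correct specification does not remove the price.

**Corollary 3.1.** *There is a sequence of models with $W=\Sigma$ in which Conditions 1–5 of Xu and Huang (2012) hold uniformly over $\Lambda$, but $EL(\hat\lambda)/R^*\to\infty$. On the same data, with the same basis and penalty, the estimator tuned by LsoCV under working independence has risk at most $\{1+o(1)\}R^*$.*

This does not contradict the theorems of Xu and Huang (2012), which concern a nonrandom $\lambda$. It shows that their conditions do not suffice to pass to the minimizer.

**Remark 2.** Place $m$ independent copies of the model of Theorem 3.1 within each subject, each with its own penalty. Scores and losses add over the copies, so the expected excess loss is multiplied by $m$. Hence $\Pi_m$ is also sharp when $m\le\bar\kappa$ and $p\le m\bar\kappa$.

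**Remark 3.** The lower bound is a worst case over bases and penalties. We do not claim that it is attained by a standard spline basis, or that the dependence of the upper bounds on $h$, $v$ and $\delta$ is optimal.

## Appendix: Technical proofs

We begin with three lemmas and then prove Theorems 2.1 and 2.2. The construction for Theorem 3.1 and its corollary comes last.

The first lemma offsets a Gaussian quadratic form by a negative square, as in Bellec (2018). The calculation is a finite-dimensional Gaussian change of variables; compare Ramer (1974).

**Lemma A.1.** *Let $g\sim N(0,I_N)$ and $b\in\mathbb R^N$. Let $K$ be a real matrix with trace zero and spectral radius at most $a$, where $a>0$. For $\delta>0$ and $s=\log(1+\delta a)/(3a)$,*

$$
E\exp\big[s\{g^T(Kg+b)-\delta\|Kg+b\|^2\}\big]\le1.
$$

*Proof.* We have $sa\,e^{2sa}\le(e^{sa}-1)e^{2sa}\le e^{3sa}-1=\delta a$, so $se^{2sa}\le\delta$. In particular $\gamma^2=2s\delta-s^2>0$. Put

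$$
M=\begin{pmatrix}I-sK\\\gamma K\end{pmatrix},\qquad b'=\begin{pmatrix}-sb\\\gamma b\end{pmatrix}.
$$

The expectation equals $(2\pi)^{-N/2}\int e^{-\|Mx+b'\|^2/2}dx$, which is at most $\det(M^TM)^{-1/2}$.

By the complex Schur decomposition, we may compute this Gram determinant with $K$ upper triangular, having eigenvalues $z_j$ on the diagonal. The determinant is the product of the squared distances from each column of $M$ to the span of the preceding columns. The columns preceding column $j$ vanish in rows $j$ and $N+j$. With $u_j=2s\operatorname{Re}z_j$, it follows that

$$
\det(M^TM)\ge\prod_j\{|1-sz_j|^2+\gamma^2|z_j|^2\}\ge\prod_j\Big(1-u_j+\frac\delta{2s}u_j^2\Big).
$$

Since $|u_j|\le2sa$ and $e^{2sa}\le\delta/s$, Taylor's theorem shows that the $j$th factor is at least $e^{-u_j}$. Finally, $\sum_ju_j=0$. ∎

The next lemma uses the following theorem of Warren (1968): $J\ge m$ real polynomials of degree at most $p$ in $m$ variables have at most $(4epJ/m)^m$ sign patterns without zeros. We combine it with random hyperplanes, as in Goemans and Williamson (1995).

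**Lemma A.2.** *Let $f=F/Q$ map a subset of $\mathbb R^m$ into the unit ball of a Euclidean space. Suppose that $Q$ and the coordinates of $F$ are polynomials of degree at most $p$, and that $Q>0$ on the domain. For $0<\eta\le1$, every $\eta$-separated subset of the image has at most $(Cp/\eta)^{2m}$ points.*

*Proof.* Let $x_1,\dots,x_M$ be such a subset, with $M\ge2$. The vectors $(x_j,1)$ have length at most $\sqrt2$, and any two of them span a parallelogram of area at least $\eta$. Their angles are thus at least $\eta/2$. A hyperplane with a standard Gaussian normal vector $g$ separates a given pair with probability at least $\eta/(2\pi)$.

By a union bound, some $J=m+\lceil14\eta^{-1}\log M\rceil$ hyperplanes give the points distinct sign patterns without zeros. These are sign patterns of the polynomials $g^T(F,Q)$. By Warren's theorem, $t=M^{1/m}$ satisfies

$$
t\le4ep(2+14\eta^{-1}\log t)\le Cp\sqrt t/\eta.\qquad ∎
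$$

Until the end of the proof of Theorem 2.1, we rescale $Y$, $W$ and the $S_k$ so that $\sigma^2=\lambda_{\max}(W)=1$. This leaves $A$ unchanged. For a random vector $Z$, write $|Z|_2=(E\|Z\|^2)^{1/2}$, and let $d(\lambda,\lambda')=|\Delta_\lambda-\Delta_{\lambda'}|_2$.

**Lemma A.3.** *Let $r\ge1$ and $0<\eta\le1$, and let $\Gamma$ be as in Theorem 2.1. Every subset of $\{\lambda\in\Lambda:R_-(\lambda)\le r\}$ contains an $\eta$-net for $d$ with at most $(2\kappa\Gamma r/\eta)^{Cm}$ points.*

*Proof.* Put $\tilde\mu=W^{-1/2}\mu$, $\tilde\varepsilon=W^{-1/2}\varepsilon$, $\tilde\Sigma=\operatorname{cov}(\tilde\varepsilon)$ and

$$
J_\lambda=(I-\tilde A_d)^{-1},\qquad u_\lambda=-(I-\tilde A)\tilde\mu+(\tilde A-\tilde A_d)\tilde\varepsilon.
$$

By (4), $W^{-1/2}\Delta_\lambda=J_\lambda u_\lambda$. By Condition 2, $I\preceq J_\lambda\preceq2I$. On the given set, therefore,

$$
d(\lambda,\lambda')\le|J_\lambda u_\lambda-J_{\lambda'}u_{\lambda'}|_2,\qquad|u_\lambda|_2^2\le\kappa r.
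$$

First let $\Gamma=p$. Regard $u_\lambda$ as a point in the space of affine functions of $\varepsilon$ with norm $|\cdot|_2$, and give matrices the Frobenius norm. Lemma A.2 applies to

$$
f(\lambda)=\big(u_\lambda/\sqrt{2\kappa r},\ \tilde A(\lambda)/\sqrt{2p}\big),
$$

with $Q=\det(X^TW^{-1}X+\sum_k\lambda_kS_k)$. Since $J_\lambda-J_{\lambda'}=J_\lambda\{\tilde A_d(\lambda)-\tilde A_d(\lambda')\}J_{\lambda'}$, we have

$$
d(\lambda,\lambda')\le C\sqrt{p\kappa r}\,\|f(\lambda)-f(\lambda')\|.
$$

A maximal separated set gives the required net.

Next let $m=1$. We adapt the monotonicity argument for ordered smoothers [Kneip (1994); Bellec and Yang (2020), Lemma 5.2]. Simultaneous diagonalization of $X^TW^{-1}X$ and $S_1$ by congruence shows that the matrices $\tilde A(\lambda)$ have common eigenvectors and nonincreasing eigenvalues. Put

$$
b_1(\lambda)=\|(I-\tilde A)\tilde\mu\|^2,\qquad b_2(\lambda)=\operatorname{tr}(\tilde A^2\tilde\Sigma),\qquad\psi=b_1-b_2.
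$$

Because $\tilde\Sigma$ is block diagonal,

$$
b_1+b_2=|u_\lambda|_2^2+|\tilde A_d\tilde\varepsilon|_2^2\le r_1:=\kappa(r+v).
$$

Deleting diagonal blocks decreases the Frobenius norm, and $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$. Hence

$$
|u_\lambda-u_{\lambda'}|_2^2\le\psi(\lambda')-\psi(\lambda)\qquad\text{for }\lambda\le\lambda'.
$$

Divide the set into at most $1+2r_1/\eta^2$ classes, on each of which $\psi$ varies by at most $\eta^2$.

Fix $\lambda_*$ in a class and put $u_*=u_{\lambda_*}$. For $\lambda\le\lambda'$ we have $0\preceq J_\lambda-J_{\lambda'}\preceq I$, so

$$
|(J_\lambda-J_{\lambda'})u_*|_2^2\le Eu_*^TJ_\lambda u_*-Eu_*^TJ_{\lambda'}u_*.
$$

The function $Eu_*^TJ_\lambda u_*$ varies by at most $r_1$. Divide the class into at most $1+r_1/\eta^2$ subclasses, on each of which it varies by at most $\eta^2$. Within a subclass,

$$
d(\lambda,\lambda')\le2|u_\lambda-u_*|_2+|(J_\lambda-J_{\lambda'})u_*|_2+2|u_*-u_{\lambda'}|_2\le5\eta.
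$$

Since $r_1\le\kappa(1+v)r$, replacing $\eta$ by $\eta/5$ completes the proof. ∎

**Proof of Theorem 2.1.** Put

$$
\ell=m\log(2m\kappa\Gamma/\delta),\qquad s=\frac{\log(1+2\delta\omega)}{6\omega},\qquad F_\lambda=\pm\varepsilon^T\Delta_\lambda-2\delta L_-(\lambda).
$$

It suffices to show, for each sign, that

$$
E\sup_\Lambda(F_\lambda)_+\le C\ell/s. \tag{7}
$$

The theorem then follows from (3) on replacing $\delta$ by $\delta/4$.

We first bound an exponential moment at a fixed $\lambda$. The matrix $\tilde B=W^{-1/2}BW^{1/2}=J_\lambda(\tilde A-\tilde A_d)$ has norm at most 2. The matrix $K=\pm\Sigma^{1/2}B\Sigma^{1/2}$ is similar to $\pm\tilde BW^{-1/2}\Sigma W^{1/2}$, so its spectral radius is at most $2\omega$. Its trace is zero because $B$ has zero diagonal blocks. Apply Lemma A.1 with $\varepsilon=\Sigma^{1/2}g$ and $Kg+b=\pm\Sigma^{1/2}\Delta_\lambda$. As $\|\Sigma\|=1$, we get

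$$
E\exp[s\{\pm\varepsilon^T\Delta_\lambda-\delta L_-(\lambda)\}]\le1.
$$

The Gaussian vector $\Delta_\lambda$ has covariance at most $4\kappa I$. Diagonalizing this covariance and using $\log(1+x)\ge x/(1+x)$ gives

$$
Ee^{-tL_-(\lambda)}\le\exp\{-tR_-(\lambda)/(1+8t\kappa)\},\qquad t>0.
$$

Take $t=s\delta$. The Cauchy–Schwarz inequality yields

$$
Ee^{sF_\lambda/2}\le e^{-R_-(\lambda)/r_0},\qquad r_0=\frac2{s\delta}+16\kappa. \tag{8}
$$

By (6), $16\le r_0\le C\kappa/\delta^2$.

For $j\ge1$, let $\Lambda_j=\{\lambda:(j-1)r_0\le R_-(\lambda)<jr_0\}$. For $k\ge0$, Lemma A.3 provides a net $\mathcal N_{jk}\subset\Lambda_j$ of radius $2^{-k}(jr_0)^{-2}$, with

$$
|\mathcal N_{jk}|\le(2^{k+1}\kappa\Gamma jr_0)^{Cm}.
$$

Jensen's inequality and (8) give

$$
E\sup_j\max_{\mathcal N_{j0}}(F_\lambda)_+\le\frac2s\log\Big(1+\sum_j|\mathcal N_{j0}|e^{1-j}\Big)\le C\ell/s. \tag{9}
$$

It remains to pass from the nets to $\Lambda$. For $\lambda,\lambda'\in\Lambda_j$, the variable $\varepsilon^T(\Delta_\lambda-\Delta_{\lambda'})$ has mean zero and variance at most $2d(\lambda,\lambda')^2$. Every Gaussian vector satisfies $E\|Z\|^4\le3|Z|_2^4$, so

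$$
|L_-(\lambda)-L_-(\lambda')|_2\le2\sqrt{3jr_0}\,d(\lambda,\lambda').
$$

Thus $|F_\lambda-F_{\lambda'}|_2\le C\sqrt{jr_0}\,d(\lambda,\lambda')$.

For $q\ge2$, the $L^q$ norm of a quadratic polynomial in Gaussian variables is at most $q-1$ times its $L^2$ norm [Janson (1997), Theorem 5.10]. The expected maximum modulus of $M$ such polynomials is therefore at most $C\log(2M)$ times their largest $L^2$ norm.

Link each point of $\mathcal N_{j,k+1}$ to a nearest point of $\mathcal N_{jk}$. The paths of $F$ are $d$-continuous, since $d$ comes from a norm on the finitely many coefficients of $\Delta_\lambda$. Summing the largest increments over the links shows that the left side of (7) exceeds that of (9) by at most

$$
C\sum_{j\ge1}\sum_{k\ge0}2^{-k}(jr_0)^{-3/2}\,m\log(2^{k+2}\kappa\Gamma jr_0)\le C\ell.
$$

Since $s\le1$, this proves (7). ∎

**Proof of Theorem 2.2.** Let $\eta=\delta/20$ and $V=\sup_\Lambda\|A_d\varepsilon\|^2$. Let $Z$ be the supremum in Theorem 2.1 with $\eta$ in place of $\delta$. For every $\lambda\in\Lambda$,

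$$
(1-\eta)L_-(\hat\lambda)\le(1+\eta)L_-(\lambda)+2Z.
$$

By (4) and $h\le\eta$, we have throughout $\Lambda$ that

$$
L\le(1+\eta)^3L_-+CV/\eta,\qquad L_-\le(1+\eta)(1-\eta)^{-2}L+CV/\eta.
$$

Since $(1+\eta)^5(1-\eta)^{-3}\le1+\delta$, it follows that

$$
L(\hat\lambda)\le(1+\delta)\min_\Lambda L+C(Z+V/\delta).
$$

Put $\bar\omega=\omega/\log(1+\omega/\sigma^2)$. Theorem 2.1 and the concavity of the logarithm give

$$
EZ\le C\delta^{-1}m\bar\omega\log(2m\kappa\Gamma/\delta).
$$

For $m\ge2$, take $\Gamma=p$. For $m=1$, take $\Gamma=1+v/\sigma^2$ and use (6) to obtain

$$
\bar\omega\log(1+v/\sigma^2)\le v+\bar\omega\log(1+\bar\omega/\sigma^2)\le v+C\Pi.
$$

This proves the inequality. The last assertion follows because $E\min_\Lambda L\le R^*$ and $\delta$ is arbitrary. ∎

**Proof of Theorem 3.1.** The construction has an integer parameter $k\ge1$ and a real parameter $\alpha\ge1$, with $k\alpha\ge1000$. In Case I, $\alpha=1$ and the working correlation is correct. Case II adds $k$ directions with a negative complexity charge. In both cases the path of fits first acquires a bias, and then sweeps through a ball in which it can cancel the noise.

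*Step 1: the design.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$, and put $a=\sqrt{k\alpha/10}$ and $\rho=20\alpha\sqrt k$. The ball of radius $\rho$ in $\operatorname{span}(e_2,\dots,e_k)$ contains a $\sqrt k/10$-net $\mathcal N$ with at most $(401\alpha)^{k-1}$ points. For $k=1$, $\mathcal N=\{0\}$.

Form a polygon that starts at $0$, goes to $ae_0$, and then, for each $b\in\mathcal N$ in turn, visits $ae_0+b-\rho e_1$ and $ae_0+b+\rho e_1$. It has $M=2|\mathcal N|+1$ edges, each of length at most $3\rho$. After its first edge, it passes within $\sqrt k/10$ of $ae_0+u$ for every $u\perp e_0$ with $\|u\|\le\rho$.

Let $P$ have the successive edge vectors as columns, and call these the *path columns*. Their joint Frobenius norm is at most $\tau_0=3\rho\sqrt M$. In Case II, insert the columns $-\tau_0e_1,\dots,-\tau_0e_k$ directly after the first column.

Let $p$ be the number of columns and $\eta=p^{-1/2}$. Set $\tau=10\tau_0\sqrt M$ in Case I and $\tau=2\tau_0$ in Case II, so that $\|P\|\le\tau$. Define

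$$
T=\begin{pmatrix}\tau I&P\\0&\eta I\end{pmatrix},\qquad W_0=TT^T,\qquad X_0=\begin{pmatrix}P\\\eta I\end{pmatrix}.
$$

Then $X_0^TW_0^{-1}=(0,\eta^{-1}I)$ and $X_0^TW_0^{-1}X_0=I$. Also $\|T\|^2\le3\tau^2$ and $\|T^{-1}\|^2\le3p$. Since $M\le p\le4(401\alpha)^{k-1}$, there is an absolute constant $C_1\ge9$ such that, in both cases,

$$
\kappa\le9\tau^2p\le(C_1\alpha)^{2k}. \tag{10}
$$

*Step 2: the distribution.* We define $y=(x^T,\eta z^T)^T\sim N(\theta,\Sigma_0)$, where $x\in\mathbb R^{k+1}$ and $z\in\mathbb R^p$. The coordinates $z_{\rm path}$ corresponding to path columns have mean 1. All other means are zero, so $\|\theta\|\le1$.

In Case I, take $\Sigma_0=W_0/\tau^2$. Then $\omega=\sigma^2$ and

$$
I\preceq\operatorname{cov}(x)\preceq1.01I,\qquad\operatorname{cov}(z_{\rm path})=I/(100\tau_0^2M).
$$

In Case II, take $x\sim N(0,I)$. Give $z_{\rm path}$ the covariance just displayed, independently of the other coordinates. Let the coordinate of $z$ for the column $-\tau_0e_l$ be $\alpha\zeta_l/\tau_0$. Here the $(x_l,\zeta_l)$, $1\le l\le k$, are standard normal pairs with correlation $1/2$, independent of each other and of $x_0$.

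In both cases $1\le\sigma^2\le3$. In Case II, put $G=\operatorname{cov}(x,z)$ and $V=\operatorname{cov}(z)$, so that $\|G\|=\alpha/\tau$ and $\|V\|\le1$. Direct multiplication gives

$$
T^{-1}\Sigma_0T=\begin{pmatrix}I-PG^T&(P+\eta^2G-PG^TP-\eta^2PV)/\tau\\\tau G^T&G^TP+\eta^2V\end{pmatrix}.
$$

The matrix $W_0^{-1/2}T$ is orthogonal. Adding the norms of the four blocks therefore yields

$$
\omega\le5+4\alpha\le9\alpha\sigma^2. \tag{11}
$$

*Step 3: the score.* Take $X_i=X_0$, $W_i=W_0$, independent $y_i\sim N(\theta/\sqrt n,\Sigma_0)$, and $S_1=n\operatorname{diag}(n,n^2,\dots,n^p)$. Then $y=\sqrt n\,\bar y$ has the law specified in Step 2. Every subject has fitted value $H\bar y$, where

$$
H=X_0D_\lambda X_0^TW_0^{-1},\qquad D_\lambda=\operatorname{diag}\{(1+\lambda n^j)^{-1}\}_{j=1}^p.
$$

Thus $L(\lambda)=\|X_0D_\lambda z-\theta\|^2$ and $A_{ii}=H/n$. The matrices $H$ are bounded uniformly in $n$ and $\lambda$, so $h,v=O(1/n)$. Moreover $R(1)\to\|\theta\|^2$, so $R^*\le2$ for large $n$.

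With $J=(I-H/n)^{-1}$, the score is

$$
\operatorname{LsoCV}(\lambda)=\sum_i\|J(y_i-\bar y)\|^2+\|J(I-H)y\|^2.
$$

Expand $J$ and apply the law of large numbers to the sample covariance. Uniformly in $\lambda$,

$$
\operatorname{LsoCV}(\lambda)=\sum_i\|y_i-\bar y\|^2+U(D_\lambda)+o_p(1),
$$

where

$$
U(D)=\|x-PDz\|^2+\eta^2\|(I-D)z\|^2+2\sum_jD_{jj}t_j,\qquad t_j=\operatorname{cov}\{z_j,(X_0^Ty)_j\}.
$$

For a path column, $t_j=(X_0^TX_0)_{jj}/\tau^2$ in Case I and $t_j=\eta^2\operatorname{var}(z_j)$ in Case II. These numbers are nonnegative and sum to at most 1. For an inserted column, $t_j=-\alpha/2+\eta^2\alpha^2/\tau_0^2$. These sum to at most $1-k\alpha/2$.

Let $\mathcal D$ be the set of matrices $\operatorname{diag}(1,\dots,1,t,0,\dots,0)$, with $t\in[0,1]$ in any position. For each $\lambda$, at most one of the numbers $\lambda n^j$ lies in $(n^{-1/2},n^{1/2})$. Each of them crosses this interval as $\lambda$ runs over $[0,1]$. Hence $\{D_\lambda\}$ converges to $\mathcal D$ in Hausdorff distance.

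Both $U$ and the loss have $O_p(1)$ Lipschitz constants in $D$. There is therefore a random $\hat D\in\mathcal D$ such that

$$
U(\hat D)\le\min_{\mathcal D}U+o_p(1),\qquad L(\hat\lambda)=\|X_0\hat Dz-\theta\|^2+o_p(1). \tag{12}
$$

*Step 4: the minimizer.* Put $x'=\sum_{l\ge1}x_le_l$. Let $u=x'$ in Case I and $u=x'+\alpha\sum_l\zeta_le_l$ in Case II. Consider the event

$$
\tau_0\|z_{\rm path}-\mathbf 1\|\le1,\qquad|x_0|\le5,\qquad\eta\|z\|\le5,\qquad\|u\|\le\rho,
$$

together with $\|x'\|^2\ge k/2$ in Case I. By the Markov and Chebyshev inequalities, the five failure probabilities are at most $0.01$, $0.05$, $0.05$, $0.01$ and $8/k\le0.01$. The event thus has probability at least $0.87$.

On this event, choose $D^\circ\in\mathcal D$ that has entry 1 for the first column and all inserted columns, and corresponds to a point of the polygon within $\sqrt k/10$ of $ae_0+u$. Then

$$
\|x-PD^\circ z\|\le a+\sqrt k/10+6.
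$$

Consequently,

$$
U(D^\circ)\le\begin{cases}0.33k+137&\text{in Case I},\\-0.67k\alpha+137&\text{in Case II}.\end{cases}
$$

On the first edge, where $D=\operatorname{diag}(t,0,\dots,0)$, we have $U(D)\ge\|x'\|^2$. Since $k\alpha\ge1000$, this exceeds $U(D^\circ)$ by at least 30 in both cases.

By (12), apart from an event of vanishing probability, $\hat D$ lies beyond the first edge. The $e_0$ coordinate of $X_0\hat Dz-\theta$ is then $az_1$, and $|z_1-1|\le1/60$. For all large $n$ it follows that

$$
P\{L(\hat\lambda)\ge k\alpha/11\}\ge3/4.
$$

As $R^*\le2$, the difference $L(\hat\lambda)-R^*$ is at least $k\alpha/20$, both in expectation and with probability at least $3/4$.

*Step 5: the parameters.* If $w<C_1$, use Case I with $k=\lfloor\log\bar\kappa/(2\log C_1)\rfloor$. Otherwise use Case II with

$$
\alpha=w/C_1,\qquad k=\lfloor\log\bar\kappa/(2\log w)\rfloor\ge1.
$$

Inequalities (10) and (11) give (ii). For a large enough $\kappa_0$, both cases satisfy

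$$
k\alpha\ge c\,\frac{w\log(1+\bar\kappa)}{\log(1+w)}\ge1000.
$$

*Step 6: normalization.* Append a coordinate with zero design row, mean $\sigma\sqrt{r/n}$, working variance $\lambda_{\max}(W_0)$ and true variance $\sigma^2$. Make it uncorrelated with the other coordinates in both matrices. This adds $r\sigma^2$ to every loss and leaves $\hat\lambda$ unchanged. Append similar coordinates with mean zero until the cluster size $q$ is a power of 2.

Next replace each of $W_0$ and $\Sigma_0$ by the direct sum of its $q$ conjugates under cyclic permutations of the coordinates. The new blocks have zero design and zero mean. Apply the orthogonal transformation $O\otimes I_q$, where $O$ is a Hadamard matrix with entries $\pm q^{-1/2}$. Every diagonal block becomes the average of the cyclic conjugates, and so has constant diagonal.

Rescaling $Y$, $W$ and $S_1$ now produces correlation matrices, which coincide in Case I. None of the operations after the first changes $\kappa$, $\omega/\sigma^2$, $\hat\lambda$ or $L/\sigma^2$, and the first changes only the loss. This proves (i) and (iii). ∎

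**Proof of Corollary 3.1.** In Theorem 3.1, take $w=1$, $\bar\kappa\to\infty$ and $r=\sqrt{\log\bar\kappa}$, and choose $n$ sufficiently large for each $\bar\kappa$. Then $EL(\hat\lambda)/R^*\to\infty$.

We check the conditions of Xu and Huang (2012). Their Condition 1 holds by normality. Their Condition 3 holds because $\xi=\sigma^2$ and $R^*\ge r\sigma^2$. All subjects have the same leverage, and $(\operatorname{tr}A)^2\le p\operatorname{tr}(A^TA)$. Their Conditions 2, 4 and 5 therefore follow from

$$
p/n\to0,\qquad\xi p/\{n\lambda_{\min}(\Sigma)\}\to0,\qquad\kappa p^2/n^2\to0,
$$

which the choice of $n$ ensures.

Under working independence, $\Pi=\sigma^2$, and $h$ and $v/\sigma^2$ tend to zero by (5). The fit at $\lambda=1$ again vanishes as $n\to\infty$, so the oracle risk is at most $(r+2)\sigma^2$. By Theorem 2.2, the tuned estimator has risk at most $\{1+o(1)\}r\sigma^2\le\{1+o(1)\}R^*$. ∎
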